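\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hash}{\operatorname{HASH}}
\newcommand{\Hist}{\operatorname{Hist}}
\newcommand{\MSet}[1]{\{\!\{#1\}\!\}}

\title{Incidence Matrices and the Round Sandwich\\for Hasse Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Color refinement on a graded poset can use cover relations alone, or it can also
read the cells that share a face or coface with a given cell. Baris proved that the
resulting colorings $h_t$ and $g_t$ satisfy $h_{2t}\preceq g_t\preceq h_t$. We derive
this theorem, including its versions with incidence labels and directed edge types,
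from one counting identity. Every multiplicity read by the four-channel rule is a
polynomial expression in color indicators and incidence matrices, with the matrices
nested at most two deep, and each matrix costs one Hasse round. No neighborhood has
to be reconstructed from nested colors. We also shorten the proof that the factor
two is attained on connected trees, reducing it to one edge switch and one count.
\end{abstract}

\section{Introduction}

Neural networks on simplicial complexes and cellular sheaves store data on cells and
update them locally \cite{bodnar,hansen}. Color refinement describes which cells such
a network can tell apart at a given depth. The answer depends on what a cell may read
in one round. In Hasse refinement, it reads its immediate faces and cofaces. In
four-channel, or graded, refinement \cite{bodnar,choi}, it also reads each \emph{peer}
with which it shares a face or coface, together with that shared cell, the
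\emph{witness}.

The main theorem of Baris \cite[Theorem~4.1]{baris} is that the two extra channels
gain at most a factor of two in depth. Its proof is a reconstruction. It opens two
nested Hasse colors to obtain a multiset of witness neighborhoods, filters each by
rank, and deletes a copy of the target from each. It then checks that the deletion is
unambiguous, converts the remaining Hasse colors to graded colors, and reassembles
the channels. A further pass adapts the deletion to incidence labels.

We replace the reconstruction by a formula. Let $B$ and $C$ be the matrices that sum
a function over immediate faces and cofaces, and let $u,v$ be indicators of two color
classes. The number of ways to go down to a witness in the first class and up to a
peer in the second is
\[
                       B(u\cdot Cv)-v\cdot Bu .
\]
A matrix costs one Hasse round, while sums and pointwise products cost none, so this
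number is known two rounds after $u$ and $v$. Labels only add subscripts to the
matrices. The complete proof consists of Section~\ref{sec:count} and
Appendix~\ref{app:sandwich}, and it uses no outside result.

We then turn to the three-arm trees with which Baris shows that the factor two is
sharp. One edge switch shows that Hasse refinement is slow on them, and one count
shows that graded refinement is fast. The statements and examples in this paper are
due to Baris; our contribution is the proofs.

\section{Related Work}

\paragraph{Removing channels from higher-order refinement.}
The four channels come from Bodnar et al.\ \cite{bodnar}, who show that the boundary
and upper channels suffice to distinguish the same simplicial complexes. Choi, Kim,
and Yun \cite{choi} define the rule on graded posets. As Baris notes, a doubling of
rounds already occurs in \cite{bodnar} and in the simulation of Jogl et al.\
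\cite[Theorem~F.1]{jogl}, whose graph has additional same-rank edges. Vialle et al.\
\cite[Theorem~2]{vialle} show that boundary and coboundary messages retain the
expressive power of cellular refinement.

\paragraph{Linear descriptions of color refinement.}
Describing a partition by the functions constant on its classes is standard for
equitable partitions \cite[Chapter~9]{godsil}, and a round-by-round form appears in
\cite[Section~4.2]{stamm}. The principle that rounds correspond to the nesting depth
of neighbor sums is that of Geerts and Reutter \cite[Theorem~4.3]{geerts}. We need
only its elementary direction, which we prove. Our formula is a weighted form of the
classical identity $N^{\mathsf T}N-2I=A$ between the incidence matrix of a graph and
the adjacency matrix of its line graph \cite[Chapter~8]{godsil}. Baris subtracts a
diagonal term in the same way for linear and factorable layers, which are treated
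there as a special case \cite[Proposition~A.1 and Section~4.5]{baris}. Our observation
is that for color refinement this case is already the general one, because the
indicator of a record is the product of the indicators of its entries.

\paragraph{Unfoldings and edge switches.}
Refinement colors correspond to truncated universal covers \cite[Lemma~2.6]{krebs}.
The sharpness proof in \cite{baris} uses such a description twice, for the Hasse graph
and for the line graph. We avoid it with a color-preserving edge switch, the move
used by Stamm et al.\ to sample graphs with prescribed colors
\cite[Section~3.1]{stamm}. Table~\ref{tab:comparison} sets the arguments side by side.

\begin{table}[ht]
\centering\footnotesize
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Claim & Argument in \cite{baris} & Argument here\\
\midrule
$h_{2t}\preceq g_t$
& Decode nested multisets, then filter, delete, recolor, and reassemble; adapt to labels.
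& Read off the depth of one formula, labels included.\\
$g_t\preceq h_t$
& Merge the two direct channels.
& The same observation, written as a sum.\\
Trees agree under $h_{2t-1}$
& Compare rooted neighborhoods in center, interior, and leaf bands.
& Switch one pair of edges.\\
Trees differ under $g_t$
& Auxiliary line-graph refinement and a lemma on marked unfoldings.
& Count one kind of edge.\\
Trees differ under $h_{2t}$
& A separate midpoint argument.
& Follows from the sandwich.\\
\bottomrule
\end{tabularx}
\caption{Steps in the proofs of the round sandwich and its sharpness.}
\label{tab:comparison}
\end{table}

\section{Background and Mathematical Framework}

\subsection{Two refinement rules on a graded poset}

Let $P$ be a finite poset, whose elements we call cells. Write $w\lessdot p$ if $p$
covers $w$. We assume that $P$ is graded: it has a rank function that increases by one
along each cover. The covers are the edges of the undirected \emph{Hasse graph}, with
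adjacency written $w\sim p$. Each cover has a label $\ell_{wp}=\ell_{pw}$ from an
arbitrary set, and a constant label gives the unlabeled rules. A simplicial complex
is identified with its poset of nonempty faces, ranked by dimension.

\begin{definition}[Hasse and graded refinement]
Fix an initial coloring $\lambda$ of $P$ and put $h_0=g_0=\lambda$. With $\Hash$
injective and $\MSet{\cdot}$ denoting a multiset, set
\[
 h_{r+1}(p)=\Hash\bigl(h_r(p),\MSet{(h_r(w),\ell_{pw}):w\sim p}\bigr).
\]
The color $g_{t+1}(p)$ is the hash of the tuple formed by $g_t(p)$ and four multisets
of \emph{records}:
\begin{align*}
 \text{boundary:}\quad&\MSet{(g_t(w),\ell_{pw}):w\lessdot p},\\
 \text{coboundary:}\quad&\MSet{(g_t(w),\ell_{pw}):p\lessdot w},\\
 \text{lower:}\quad&\MSet{(g_t(q),g_t(w),\ell_{pw},\ell_{wq}):
        w\lessdot p,\ w\lessdot q,\ q\ne p},\\
 \text{upper:}\quad&\MSet{(g_t(q),g_t(w),\ell_{pw},\ell_{wq}):
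        p\lessdot w,\ q\lessdot w,\ q\ne p}.
\end{align*}
The last two contain one record for each pair $(w,q)$.
\end{definition}

In the \emph{typed} version, a record also gives the direction of each cover it
crosses. This does not change the graded partitions, since the channel already
fixes those directions.

\begin{definition}[Recoverable directions]
Directions are \emph{recoverable} if the records are typed, or if for adjacent cells
the triple $(\lambda(p),\lambda(w),\ell_{pw})$ determines whether $w\lessdot p$. The
second condition holds when $\lambda$ is \emph{rank-refining}, meaning that it
determines the rank.
\end{definition}

We write $c\preceq c'$, and say that $c$ refines $c'$, if $c(p)=c(q)$ implies
$c'(p)=c'(q)$. Both rules keep the old color, so $h_{r+1}\preceq h_r$ and
$g_{t+1}\preceq g_t$. Several posets are compared by refining their disjoint union. A
coloring $c$ \emph{distinguishes} two of them if their histograms
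$\Hist_c(K)=\MSet{c(p):p\in K}$ differ.

\subsection{Counting records with incidence matrices}
\label{sec:count}

For a label $a$, define linear operators on functions $f:P\to\mathbb R$ by
\[
 (B_af)(p)=\sum_{w\lessdot p,\ \ell_{pw}=a}f(w),\qquad
 (C_af)(p)=\sum_{p\lessdot w,\ \ell_{pw}=a}f(w).
\]
Let $u$ and $v$ be the indicators of the $g_t$-colors $i$ and $j$. As functions of $p$,
the multiplicities of the direct record $(i,a)$ and the mediated record $(j,i,a,b)$ are
\begin{equation}\label{eq:counts}
\begin{aligned}
 \text{boundary:}\quad&B_au, &\qquad
 \text{lower:}\quad&B_a(u\cdot C_bv)-\delta_{ab}\,v\cdot B_au,\\
 \text{coboundary:}\quad&C_au, &
 \text{upper:}\quad&C_a(u\cdot B_bv)-\delta_{ab}\,v\cdot C_au,
\end{aligned}
\end{equation}
where products are pointwise and $\delta_{ab}$ is the Kronecker delta. The left column
is immediate. In the right column, the first term sums $u(w)v(q)$ over all down--up,
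respectively up--down, walks $p,w,q$ with labels $a,b$. The second term is the part of
that sum with $q=p$, which can occur only if $a=b$.

\section{Results and Analysis}

\subsection{Comparison at each round}

\begin{theorem}[Round sandwich; {\cite[Theorem~4.1]{baris}}]
\label{thm:sandwich}
On a finite graded poset with arbitrary incidence labels and any common initial
coloring, $g_t\preceq h_t$ for all $t\geq0$. If directions are recoverable, in
particular if the initial coloring is rank-refining or the records are typed, then
\[
                    h_{2t}\preceq g_t\preceq h_t\qquad(t\geq0).
\]
\end{theorem}

The two bounds correspond to the two columns of \eqref{eq:counts}. The left column
contains everything that a Hasse round reads, and the right column has depth two. The
proof is in Appendix~\ref{app:sandwich}.

\begin{corollary}[Histograms and stable partitions; {\cite[Corollary~4.2]{baris}}]
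\label{cor:objects}
Suppose directions are recoverable on the disjoint union of a finite family. Two
members distinguished by $h_t$ are distinguished by $g_t$, and two distinguished by
$g_t$ are distinguished by $h_{2t}$. The rules reach the same stable partition of the
cells and eventually distinguish the same members.
\end{corollary}

\subsection{Sharpness on three-arm trees}

Let $S(a_1,a_2,a_3)$ be the tree obtained by gluing paths with $a_1,a_2,a_3\geq1$ edges
at a common endpoint, the center. It is a connected, pure, flag complex of dimension
one. Its Hasse graph is its subdivision, and both graphs have maximum degree three.

\begin{theorem}[Sharpness; {\cite[Theorem~4.3]{baris}}]
\label{thm:sharp}
Let $t,M\geq1$, and give
\[
              K=S(2t-1,2t+1,M),\qquad L=S(2t,2t,M)
\]
the rank coloring and constant incidence labels. Then $h_r$ distinguishes $K$ from $L$
exactly when $r\geq2t$, and $g_s$ distinguishes them exactly when $s\geq t$. In
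particular, they are not isomorphic.
\end{theorem}

The tree $K$ arises from $L$ by exchanging the tails of two arms, at places that look
alike for $2t-2$ Hasse rounds. The exchange lengthens one arm enough to create an edge
with $t$ edges of that arm on each side, and $g_t$ recognizes such an edge. The proof
is in Appendix~\ref{app:sharp}.

\section{Discussion}

The condition $q\ne p$ compares the identities of two cells, which an anonymous
refinement cannot do, so any proof of the sandwich must account for it. Counting one
record at a time turns the condition into a diagonal term, made from the cell's own
color and a direct channel. Repeated colors and labels then need no attention.

The direction hypothesis enters once, to let a Hasse round evaluate $B_a$ and $C_a$
separately. It cannot be omitted: on a two-element chain with constant initial color
and untyped records, every $h_r$ is constant, while $g_1$ separates the cells. The
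numerical simulation and sheaf Laplacian theorems of \cite{baris} are separate results
and are not treated here.

\appendix

\section{Proofs}

\subsection{Proof of the round sandwich}
\label{app:sandwich}

For a coloring $c$, let $V(c)$ be the set of real functions on $P$ that are constant on
its classes. It is closed under linear combinations and pointwise products.

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
Both bounds hold at $t=0$, and we prove each by induction. Let $u,v$ range over the
indicators of the $g_t$-classes. Since a multiset is given by its multiplicities, two
cells have the same color under $g_{t+1}$ exactly when every $u$ and every function in
\eqref{eq:counts} agree on them.

\emph{Left bound.} Since directions are recoverable and $h_r\preceq\lambda$, the color
$h_{r+1}(p)$ lists $h_r(p)$ and the direction, label, and $h_r$-color of each neighbor
of $p$. So the identity and all $B_a,C_a$ map $V(h_r)$ into $V(h_{r+1})$. If
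$h_{2t}\preceq g_t$, then $u,v\in V(h_{2t})$. The expressions in \eqref{eq:counts} nest
at most two operators, so they lie in $V(h_{2t+2})$, as does $u$. Hence
$h_{2t+2}\preceq g_{t+1}$.

\emph{Right bound.} If $g_t\preceq h_t$, the indicator $f$ of any $h_t$-class is a sum
of indicators $u$, so $f,B_af,C_af\in V(g_{t+1})$. These functions determine $h_{t+1}$,
whose multiplicities are the sums $B_af+C_af$, or the individual summands for typed
records. Hence $g_{t+1}\preceq h_{t+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:objects}]
If $c\preceq c'$, then $c'$ is a function of $c$, so equal $c$-histograms give equal
$c'$-histograms. This proves the first assertion. By finiteness, $h_t$ and $h_{2t}$ have
the same classes for all large $t$, and the sandwich forces $g_t$ to have those classes
too.
\end{proof}

\subsection{Proof of sharpness}
\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
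By Theorem~\ref{thm:sandwich}, $h_{2t-1}$ refines every $h_r$ with $r<2t$ and every
$g_s$ with $s<t$, while all the remaining $h_r$ and $g_s$ refine $g_t$. It therefore
suffices to show that the histograms agree under $h_{2t-1}$ and differ under $g_t$.

\emph{The switch.} In the Hasse graph of $L$, write the first two arms as
$x_0,\dots,x_{4t}$ and $y_0,\dots,y_{4t}$, with $x_0=y_0$ the center. For
$r\leq j\leq4t-r$, the colors $h_r(x_j)$ and $h_r(y_j)$ are equal and depend only on $r$
and the parity of $j$. For $r=0$ this is the rank coloring. The inductive step holds
because a cell in the range for $r+1$ has exactly two neighbors, both of the opposite
parity and in the range for $r$. In particular,
\begin{equation}\label{eq:switch}
 h_r(x_{2t-1})=h_r(y_{2t+1}),\qquad h_r(x_{2t})=h_r(y_{2t+2})
 \qquad(0\leq r\leq2t-2).
\end{equation}
Replace the edges $x_{2t-1}x_{2t}$ and $y_{2t+1}y_{2t+2}$ by $x_{2t-1}y_{2t+2}$ and
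$y_{2t+1}x_{2t}$. Ranks still alternate, and the two arms now have lengths $4t-2$ and
$4t+2$, so the result is the Hasse graph of $K$. By \eqref{eq:switch}, each of the four
affected cells has traded a neighbor for one of the same $h_r$-color. Thus if the two
graphs have the same coloring $h_r$ with $r\leq2t-2$, they have the same coloring
$h_{r+1}$. By induction they have the same coloring $h_{2t-1}$.

\emph{The count.} The lower peers of an edge of $K$ or $L$ are the other edges that meet
it, each occurring once. Call every edge \emph{$0$-plain}, and call an edge
\emph{$(s+1)$-plain} if it has exactly two lower peers and both are $s$-plain. By
induction, using the lower channel, $g_s$ determines whether a cell is an $s$-plain edge.

Consider an arm with edges $e_1,\dots,e_a$, numbered from the center. If $a\geq2$, then
$e_1$ has three peers, $e_a$ has one, and every other $e_i$ has the peers $e_{i\pm1}$.
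So $e_i$ is $s$-plain exactly when $s<i\leq a-s$, and the arm has
$n(a)=\max\{a-2t,0\}$ edges that are $t$-plain. If $a=1$, its edge has two peers, one of
which starts a longer arm and so has three peers. In either tree, the count on such an
arm is therefore $n(1)=1$ if $t=1$ and $n(1)=0$ otherwise. The arms of length $M$
contribute equally, so the numbers of $t$-plain edges in $K$ and $L$ differ by
\[
              n(2t-1)+n(2t+1)-2n(2t)=n(2t-1)+1>0 .
\]
Hence $g_t$ distinguishes $K$ from $L$.
\end{proof}

\end{document}
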